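\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}

\title{Optimal fair distribution of bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $r$ persons share $n$ divisible bundles containing $m$ kinds of goods. We prove that $(r-1)m$ cuts suffice to give everyone the same amount of each good and at least $\lfloor (n-(r-1)m)/r\rfloor$ unbroken bundles. This is best possible, and it proves a conjecture of Sober\'on for all $r,n,m$. With no additional cuts, the corresponding bound can be met simultaneously inside every member of a given laminar family of sets of bundles. For homogeneous bundles and arbitrary shares $\alpha_1,\dots,\alpha_r$, we show that the same number of cuts can leave person $j$ with at least $\lfloor \alpha_j(n+1)\rfloor-m$ unbroken bundles. The proofs use equivariant topology and the KKM theorem.
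\end{abstract}

\maketitle

\section{Introduction}

Many theorems on fair division bound the number of cuts needed to share several resources at once. The best known is Alon's \emph{necklace-splitting theorem} \cite{Alon}: given $m$ nonatomic measures on an interval, $(r-1)m$ cuts are enough to give each of $r$ persons a $1/r$ fraction of every measure. If the resources are packed in bundles, the theorem shows that most bundles can stay intact. It does not say who receives the intact ones.

Sober\'on \cite{Sob} asked whether the intact bundles can also be shared evenly, at no extra cost in cuts. We keep his terminology. The persons are children, the bundles are cookies, the $m$ resources are kinds of frosting, and a cookie is \emph{full} if it is not cut. A distribution is \emph{fair} if all children get the same amount of each kind of frosting. He proved that $n$ cookies always have a fair distribution with at most $(r-1)m$ cuts in which every child has at least
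\begin{equation}\label{eq:old}
\left\lfloor \frac{n-\lceil m(r-1)/2\rceil}{r}\right\rfloor-\left\lfloor\frac{m(r-1)}{2}\right\rfloor
\end{equation}
full cookies \cite[Theorem 1.1]{Sob}. He conjectured that the right number is $\lfloor (n-(r-1)m)/r\rfloor$ \cite[Conjecture 1.2]{Sob}, and verified this when $r=2$ and when $r$ is a power of two that divides $n+m$. We know of no later improvement of \eqref{eq:old}. Our main result settles the conjecture, and also accounts for the remainder of the division.

\begin{theorem}\label{thm:main}
Let $r,n,m$ be positive integers, and suppose that $r$ children share $n$ cookies with $m$ kinds of frosting. There is a fair distribution with at most $(r-1)m$ cuts in which every child receives at least
\[
\left\lfloor \frac{n-(r-1)m}{r}\right\rfloor=\left\lfloor \frac{n+m}{r}\right\rfloor-m
\]
full cookies. Moreover, if $n-(r-1)m=kr+s$ with integers $k\ge 0$ and $0\le s<r$, we can also require that $s$ children, chosen in advance, receive at least $k+1$ full cookies each.
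\end{theorem}

Compared with $\lfloor n/r\rfloor$, a child loses about $mr/2$ cookies in \eqref{eq:old} and at most $m$ in Theorem~\ref{thm:main}. An example from \cite{Sob} shows that the theorem is optimal whenever $n\ge (r-1)m$. Reserve $r-1$ cookies for each kind of frosting, and spread that frosting evenly over them. Each reserved cookie holds more than one child's share, so all $(r-1)m$ of them are cut and at most $kr+s$ cookies stay full.

The same number of cuts gives much more. Suppose that the cookies are packed in boxes, which may lie inside larger boxes. In other words, the boxes form a \emph{laminar} family of subsets of $[n]=\{1,\dots,n\}$: any two are disjoint or nested. We can then meet the conjectured bound in all boxes at once, however many there are.

\begin{theorem}\label{thm:boxes}
Let $r,n,m$ be positive integers with $n\ge (r-1)m$. Suppose that $r$ children share $n$ cookies with $m$ kinds of frosting, and let $\cL$ be a laminar family of subsets of $[n]$. There are a fair distribution with at most $(r-1)m$ cuts and disjoint sets $B_1,\dots,B_r\subset[n]$, where $B_j$ consists of full cookies given to child $j$, with the following properties.
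\begin{enumerate}
\item[(a)] The numbers $|B_1|,\dots,|B_r|$ add up to $n-(r-1)m$ and differ by at most one.
\item[(b)] For every $L\in\cL$ and every $j$,
\[
\left\lfloor \frac{|L|-(r-1)m}{r}\right\rfloor\le |B_j\cap L|\le\left\lceil\frac{|L|}{r}\right\rceil .
\]
\item[(c)] If $r$ is a prime power, then for every $L\in\cL$ the numbers $|B_1\cap L|,\dots,|B_r\cap L|$ differ by at most one.
\end{enumerate}
\end{theorem}

The lower bound in (b) is optimal for each box with $|L|\ge(r-1)m$, since the reserved cookies of the example can be placed in $L$. To illustrate (c), let the boxes be the initial segments of a row of cookies. For a prime power $r$, we can then set aside $(r-1)m$ cookies for cutting and hand out the others from left to right in rounds, each complete round giving one cookie to every child.

Our last result concerns children who are entitled to different shares. A cookie is \emph{homogeneous} if every kind of frosting is spread uniformly on it. For such cookies, Goldberg, Hollender, Igarashi, Manurangsi, and Suksompong \cite{GHIMS} showed that any prescribed shares can be achieved with $(r-1)m$ cuts. We show that the full cookies can be made to follow the shares as well.

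\begin{theorem}\label{thm:shares}
Let $r,n,m$ be positive integers, and let $\alpha_1,\dots,\alpha_r$ be positive real numbers with sum $1$. Suppose that $r$ children share $n$ homogeneous cookies with $m$ kinds of frosting. There is a distribution with at most $(r-1)m$ cuts in which, for every $j$, child $j$ receives exactly an $\alpha_j$ fraction of each kind of frosting and at least $\lfloor\alpha_j(n+1)\rfloor-m$ full cookies.
\end{theorem}

This bound is attained for some shares, and it is within one cookie of optimal whenever $\alpha_j$ is irrational and $n$ is large (Proposition~\ref{prop:sharp}).

Several other results combine fairness with a condition on cardinalities. Joji\'c, Panina, and \v{Z}ivaljevi\'c \cite{JPZ} balance the number of intervals that the thieves receive in a necklace splitting, which is a different quantity from the number of full cookies. For indivisible items, Cookson, de Raaij, Dupr\'e la Tour, and Shah \cite{CRDS} and Barman \cite{Bar} find parts of nearly equal size that are approximately fair. The closest of these to our work is \cite{CRDS}. There, the expected value of one arbitrary valuation is equalized over a space of lotteries on partial allocations. That space is a variant of the complex that Alon, Frankl, and Lov\'asz \cite{AFL} introduced for Kneser hypergraphs.

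Our proof of Theorem~\ref{thm:boxes} also starts from partial allocations. We divide their poset into two parts according to a rank function, as in Ziegler's approach to Kneser hypergraphs \cite{Zie} (see also \cite{Mat}). The idea of ranking a tuple of sets by the size of its largest balanced subtuple appears in work of Alishahi \cite{Ali} and of Abyazi Sani and Alishahi \cite{AA}. We add two ingredients: a recursive rank that handles a whole laminar family at no cost in dimension, and a map that turns partial allocations of high rank into distributions with only $(r-1)m$ cuts. Composite values of $r$ are treated by subdivision, as in \cite{Alon,Sob}. For Theorem~\ref{thm:shares} we apply the KKM theorem to the weights of a perturbed linear program. This technique comes from work on fair and efficient allocations \cite{IM,Mah,GSW}, and our task is to verify the covering condition.

Section~\ref{sec:notation} fixes the model and the topological tools. Section~\ref{sec:idea} explains the plan and proves the combinatorial lemmas. Theorems~\ref{thm:main} and~\ref{thm:boxes} are proved in Section~\ref{sec:main}, and Theorem~\ref{thm:shares} in Section~\ref{sec:shares}. Section~\ref{sec:remarks} contains remarks and open questions.

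\section{Notation and definitions}\label{sec:notation}

A \emph{cookie} is an interval carrying $m$ finite nonatomic Borel measures, one for each kind of frosting. It is homogeneous if these are multiples of Lebesgue measure. A \emph{distribution} cuts the cookies at finitely many points and gives every piece to a child. The number of cuts is the total number of these points, so it is at least the number of cookies that are cut.

A vector of nonnegative integers is \emph{balanced} if its entries differ by at most one, and \emph{constant} if they are all equal. Inequalities between vectors are entrywise. Subtracting $1$ from a largest entry of a nonzero balanced vector leaves it balanced.

A nonempty space is \emph{$d$-connected} if, for $0\le i\le d$, every map from $S^i$ to it extends to the ball. The $(d+2)$-fold join of a nonempty finite set is $d$-connected \cite{Mat}. Products of $d$-connected spaces are $d$-connected, and so is the $(d+1)$-skeleton of a $d$-connected cell complex. For a finite poset $\cP$, the \emph{order complex} $\Delta\cP$ has the chains of $\cP$ as its simplices.

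We use the following version of the Borsuk--Ulam theorem. For free actions it is due to Dold \cite{Dold}, and that case is enough for Theorem~\ref{thm:main} and for parts (a) and (b) of Theorem~\ref{thm:boxes}. The general case belongs to Volovikov's index theory \cite{Vol}. Since it is usually quoted only for spheres, we recall the standard proof.

\begin{theorem}[Dold, Volovikov]\label{thm:dold}
Let $p$ be a prime, $e\ge1$, $G=(\zz_p)^e$, and $d\ge0$. Let $K$ and $Z$ be finite $G$-CW complexes. If $K$ is $d$-connected, $\dim Z\le d$, and no point of $Z$ is fixed by all of $G$, then there is no continuous $G$-equivariant map $K\to Z$.
\end{theorem}

\begin{proof}
Consider the cohomology spectral sequences, with coefficients in $\mathbb{F}_p$, of the Borel fibrations of $K$ and $Z$ over $BG$. As $K$ is $d$-connected, none of the differentials $d_2,\dots,d_{d+1}$ has a nonzero image in its bottom row. Hence the natural map $H^*(BG)\to E_{d+2}^{*,0}(K)$ is injective. Given an equivariant map $K\to Z$, this map factors through $E_{d+2}^{*,0}(Z)$. As $\dim Z\le d$, we have $E_{d+2}^{*,0}(Z)=E_\infty^{*,0}(Z)\subset H^*_G(Z)$. Thus $H^*(BG)\to H_G^*(Z)$ is injective. By the localization theorem \cite[Chapter III, \S3]{tD}, this happens only if $Z$ has a fixed point.
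\end{proof}

Let $\Delta^{r-1}$ be the simplex of nonnegative vectors in $\rr^r$ with sum $1$.

\begin{theorem}[Knaster, Kuratowski, Mazurkiewicz \cite{KKM}]\label{thm:kkm}
Let $U_1,\dots,U_r$ be open subsets of $\Delta^{r-1}$. If every $\lambda\in\Delta^{r-1}$ lies in some $U_j$ with $\lambda_j>0$, then the sets $U_j$ have a common point.
\end{theorem}

To deduce this from the usual statement for closed sets, shrink the open cover formed by the sets $U_j\cap\{\lambda_j>0\}$ to a closed cover.

\section{Idea of the main proof and counting arguments}\label{sec:idea}

The proof in \cite{Sob} hands out the cookies in cyclic order, and loses full cookies when a cut makes the order skip a child. We prescribe no order. Instead, we consider all ways of promising some full cookies to the children. Each such promise gets a rank, and from a promise of rank $t$ we can select $t$ cookies that are shared evenly in every box. We show that the promises of rank less than $n-(r-1)m$ map to a space of low dimension. The remaining promises must then form a space rich enough to force a fair distribution. This section constructs the rank.

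Let $G$ be an abelian group of order $r\ge2$, whose elements are the children. A \emph{promise} is a tuple $A=(A_g)_{g\in G}$ of pairwise disjoint subsets of $[n]$, not all empty. Put $|A|=\sum_g|A_g|$, and write $A\le A'$ if $A_g\subset A'_g$ for all $g$. The poset $\cP$ of promises is the poset of nonempty faces of the join $G^{*n}$. Therefore $\Delta\cP$ is homeomorphic to $G^{*n}$ and is $(n-2)$-connected. The group $G$ acts freely on $\cP$ by $(hA)_{h+g}=A_g$, and it acts on $\rr^G$ by the same rule.

Extend the nonempty members of $\cL$ to a maximal laminar family $\cT$ of nonempty subsets of $[n]$. Then $\cT$ contains $[n]$ and all singletons. If $L\in\cT$ is not a singleton, the maximal members of $\cT$ properly contained in $L$ form a partition of $L$. There are exactly two of them, since otherwise we could add the union of two to $\cT$. We call them the \emph{parts} of $L$ and denote them by $L'$ and $L''$.

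For $a\in\zz_{\ge0}^G$, define the \emph{truncation} $\tau(a)$ by
\[
\tau(a)_g=\min\Big\{a_g,\ 1+\min_{h\in G}a_h\Big\}.
\]
The vector $\tau(a)$ is balanced and satisfies $\tau(a)\le a$. The map $\tau$ is order-preserving and equivariant. Also,
\begin{equation}\label{eq:constant}
\text{if $\tau(a)$ is constant, then $\tau(a)=a$.}
\end{equation}
For a promise $A$ and $L\in\cT$, define a balanced vector $b_L(A)$ recursively:
\[
b_L(A)=\begin{cases}
(|A_g\cap L|)_{g\in G} & \text{if } |L|=1,\\
\tau\big(b_{L'}(A)+b_{L''}(A)\big) & \text{if } |L|>1.
\end{cases}
\]
Each map $A\mapsto b_L(A)$ is order-preserving and equivariant. The \emph{rank} $\rho(A)$ is the sum of the entries of $b_{[n]}(A)$. It is $G$-invariant. Truncation increases no entry, and by \eqref{eq:constant} it sends nonzero vectors to nonzero vectors. Hence
\begin{equation}\label{eq:rank}
1\le\rho(A)\le|A|.
\end{equation}

\begin{lemma}\label{lem:split}
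Let $u,v,c$ be balanced vectors with $c\le u+v$. Then $c=u'+v'$ for some balanced vectors $u'\le u$ and $v'\le v$.
\end{lemma}

\begin{proof}
Choose balanced vectors $u'\le u$ and $v'\le v$ such that $w=u'+v'\ge c$ and the sum of the entries of $w$ is as small as possible. Suppose that $w_g>c_g$ for some $g$. If $w_h>w_g$, then $w_h\ge c_g+2>c_h$. We may therefore assume that $w_g$ is a largest entry of $w$.

We claim that one of $u',v'$ is nonzero and has a largest entry at $g$. This is clear if one of them is zero, since the other then equals $w$. If both are nonzero and the claim fails, then $u'_h>u'_g$ for some $h$, while $v'_g$ is a smallest entry of the balanced vector $v'$. This gives $w_h>w_g$, which is impossible.

Subtract $1$ from the $g$-th entry of the vector given by the claim. Both vectors are still balanced, and their sum is still at least $c$. This contradicts minimality, so $w=c$.
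\end{proof}

\begin{lemma}\label{lem:select}
Let $A$ be a promise, and let $t$ be an integer with $0\le t\le\rho(A)$. There are sets $B_g\subset A_g$ with $\sum_g|B_g|=t$ such that $(|B_g\cap M|)_{g\in G}$ is balanced for every $M\in\cT$.
\end{lemma}

\begin{proof}
We prove the following by induction on the size of $L\in\cT$. For every balanced vector $c\le b_L(A)$, there are sets $B_g\subset A_g\cap L$ with $|B_g|=c_g$ such that $(|B_g\cap M|)_g$ is balanced for all $M\in\cT$ contained in $L$.

This is clear if $|L|=1$. Otherwise $c\le b_{L'}(A)+b_{L''}(A)$. By Lemma~\ref{lem:split} we can write $c=c'+c''$ with balanced vectors $c'\le b_{L'}(A)$ and $c''\le b_{L''}(A)$. Apply the induction hypothesis to $(L',c')$ and to $(L'',c'')$, and take unions. Every member of $\cT$ properly contained in $L$ lies in $L'$ or in $L''$, and for $M=L$ the vector is $c$. This completes the induction.

Finally, repeatedly lower a largest entry of $b_{[n]}(A)$ to obtain a balanced vector $c$ with sum $t$, and use the statement with $L=[n]$.
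\end{proof}

Let $\Sigma$ be the set of nonempty proper subsets of $G$. The group acts on $\Sigma$ by translation. No element is fixed by all of $G$, and the action is free if $r$ is prime. The next lemma shows that each value of the rank costs only one dimension, whatever the number of boxes.

\begin{lemma}\label{lem:label}
There is an equivariant function $\sigma:\cP\to\Sigma$ such that $\sigma(A)=\sigma(A')$ whenever $A\le A'$ and $\rho(A)=\rho(A')$.
\end{lemma}

\begin{proof}
List the members of $\cT$ as $L_1=[n],L_2,\dots$ in order of nonincreasing size. For a promise $A$, let $t$ be the first index for which $b_{L_t}(A)$ is not constant. It exists because $b_{\{i\}}(A)$ is not constant when $i\in\bigcup_gA_g$. Let $\sigma(A)$ be the set of positions of the largest entries of $b_{L_t}(A)$. This defines an equivariant function to $\Sigma$.

Suppose that $A\le A'$ and $\rho(A)=\rho(A')$, and let $t$ be the index defined by $A$. We show by induction that $b_{L_s}(A)=b_{L_s}(A')$ for all $s\le t$. For $s=1$, the two vectors are comparable and have the same sum, so they are equal. For $1<s\le t$, the set $L_s$ is a part of some set $L$ that comes earlier in the list. By induction $b_L(A)=b_L(A')$, and this vector is constant by the choice of $t$. Applying \eqref{eq:constant} for both promises gives
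\[
b_{L'}(A)+b_{L''}(A)=b_{L'}(A')+b_{L''}(A').
\]
Each term on the left is at most the corresponding term on the right, so corresponding terms are equal. This completes the induction. Hence $A'$ defines the same index $t$ and the same vector as $A$, and $\sigma(A)=\sigma(A')$.
\end{proof}

\section{Main proof}\label{sec:main}

For the subdivision argument we need a slightly stronger form of Theorem~\ref{thm:boxes}. Besides the $n$ cookies, we allow finitely many further intervals with frosting, called \emph{scraps}. The scraps must be distributed, their frosting counts towards fairness, and cuts in them count towards the limit of $(r-1)m$. They do not appear in $\cL$ or in the sets $B_j$. Throughout this section, Theorem~\ref{thm:boxes} means this version with scraps.

\begin{proof}[Proof of Theorem~\ref{thm:boxes} when $r$ is a prime power]
Write $r=p^e$ with $e\ge 1$, and let $G=(\zz_p)^e$ and $N=(r-1)m$. We use the notation of Section~\ref{sec:idea}. Number the scraps $n+1,\dots,n'$, and identify every cookie and scrap with $[0,1]$.

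\smallskip
\noindent\emph{The space of distributions.}
Let $Y=G^{*(N+1)}$. As in \cite{Alon}, a point $t_0g_0+\dots+t_Ng_N$ of $Y$ divides $[0,1]$ into consecutive intervals of lengths $t_0,\dots,t_N$, which go to the children $g_0,\dots,g_N$. A point of a $d$-dimensional simplex of $Y$ uses at most $d$ cuts. We identify $g\in G$ with the vertex $g$ of the first factor of $Y$. This vertex gives the whole interval to child $g$.

Give $Y^{n'}$ the product cell structure and the diagonal action of $G$, and let $X$ be its $N$-skeleton. Every point of $X$ describes a distribution of all cookies and scraps with at most $N$ cuts in total.

Let $W\subset\rr^G$ be the space of vectors with sum zero. For each kind of frosting, record the amounts that the children receive and project the resulting vector orthogonally to $W$. This defines an equivariant map
\[
f:X\to W^{\oplus m},
\]
which is continuous because the measures have no atoms. Its zeros are fair distributions. The unit sphere $S(W^{\oplus m})$ has dimension $N-1$ and no point fixed by $G$.

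If $n=N$, then $f$ has a zero by Theorem~\ref{thm:dold}, since $X$ is $(N-1)$-connected. We can then take all $B_g$ empty. From now on, assume $n>N$.

For a promise $A$, let
\[
X(A)=\{(y_1,\dots,y_{n'})\in X:\ y_i=g \text{ for all } g\in G \text{ and } i\in A_g\}.
\]
This subcomplex is a copy of the $N$-skeleton of $Y^{n'-|A|}$, which is a point if $|A|=n'$. It is therefore $(N-1)$-connected. We have $X(hA)=hX(A)$, and $A\le A'$ implies $X(A')\subset X(A)$.

\smallskip
\noindent\emph{Promises of high rank.}
Split $\cP$ into the invariant subposets
\[
\cU=\{A:\rho(A)\ge n-N\},\qquad \cD=\{A:\rho(A)\le n-N-1\}.
\]
By \eqref{eq:rank}, every $A\in\cU$ satisfies $n-N\le|A|\le n$. Hence $\dim\Delta\cU\le N$.

We construct a continuous equivariant map $\varphi:\Delta\cU\to X$ that sends each simplex $A^0<\dots<A^d$ into $X(A^0)$. This is the usual carrier argument, by induction on $d$. The group acts freely on the set of simplices, because it acts freely on their minimal elements. It is thus enough to define $\varphi$ on one simplex of each orbit. We send a vertex $A$ to any point of $X(A)$. For $d\ge1$, every proper face of $A^0<\dots<A^d$ has minimal element at least $A^0$, so the boundary of the simplex is already mapped into $X(A^0)$. Since $d-1\le N-1$, the map extends over the simplex inside $X(A^0)$.

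\smallskip
\noindent\emph{The map $f\circ\varphi$ has a zero.}
Suppose it does not. Normalizing it gives an equivariant map
\[
\psi_1:\Delta\cU\to S(W^{\oplus m}).
\]
Next, send each $A\in\cD$ to the vertex $\sigma(A)$ in factor number $\rho(A)$ of the join $\Sigma^{*(n-N-1)}$. By Lemma~\ref{lem:label}, the image of a chain has at most one vertex in each factor. We obtain an equivariant simplicial map
\[
\psi_2:\Delta\cD\to\Sigma^{*(n-N-1)}.
\]
(Both complexes are empty if $n=N+1$.) Every chain in $\cP$ is the union of a chain in $\cU$ and a chain in $\cD$, so $\Delta\cP$ is a subcomplex of $\Delta\cU*\Delta\cD$. Restricting $\psi_1*\psi_2$ gives an equivariant map
\[
\Delta\cP\longrightarrow Z=S(W^{\oplus m})*\Sigma^{*(n-N-1)}.
\]
The space $Z$ has dimension $(N-1)+(n-N-1)=n-2$. It has no point fixed by $G$, since none of its factors does. As $\Delta\cP$ is $(n-2)$-connected, this contradicts Theorem~\ref{thm:dold}.

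\smallskip
\noindent\emph{Conclusion.}
We have found a fair distribution with at most $N$ cuts that lies in $X(A)$ for some $A\in\cU$. In it, child $g$ receives every cookie of $A_g$ uncut. Lemma~\ref{lem:select} with $t=n-N$ gives sets $B_g\subset A_g$ that satisfy (a) and (c). For $L\in\cL$, the balanced vector $(|B_g\cap L|)_g$ has sum between $|L|-N$ and $|L|$, which gives (b).
\end{proof}

The case $r=1$ is trivial. The following lemma completes the proof of Theorem~\ref{thm:boxes}.

\begin{lemma}\label{lem:product}
Let $a,b\ge2$. If Theorem~\ref{thm:boxes}, with conclusions \textup{(a)} and \textup{(b)}, holds for $r=a$ and for $r=b$, then it holds with these conclusions for $r=ab$.
\end{lemma}

\begin{proof}
Condition (a) says that the numbers $|B_j|+m$ add up to $n+m$ and lie between $\lfloor(n+m)/r\rfloor$ and $\lceil(n+m)/r\rceil$. The lower bound in (b) says that $|B_j\cap L|+m\ge\lfloor(|L|+m)/r\rfloor$. We will use the identity $\lfloor\lfloor x/b\rfloor/a\rfloor=\lfloor x/(ab)\rfloor$ and its analogue for ceilings.

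Let $n\ge(ab-1)m$. Form $b$ teams of $a$ children, and apply the case $r=b$ to the teams. This uses at most $(b-1)m$ cuts and gives sets $C_1,\dots,C_b$ of full cookies. Since $n+m\ge abm$, we have $|C_t|+m\ge am$, that is, $|C_t|\ge(a-1)m$.

We may therefore apply the case $r=a$ inside team $t$. Its cookies are those of $C_t$, its laminar family is $\{L\cap C_t:L\in\cL\}$, and everything else it received is treated as scraps. The resulting distribution among the $ab$ children is fair. It uses at most $(b-1)m+b(a-1)m=(ab-1)m$ cuts.

Let $B_j\subset C_t$ be the set obtained for a child $j$ of team $t$. Summing over all children gives $\sum_j(|B_j|+m)=\sum_t(|C_t|+m)=n+m$. Moreover,
\[
\left\lfloor\frac{n+m}{ab}\right\rfloor\le\left\lfloor\frac{|C_t|+m}{a}\right\rfloor\le|B_j|+m\le\left\lceil\frac{|C_t|+m}{a}\right\rceil\le\left\lceil\frac{n+m}{ab}\right\rceil .
\]
This proves (a). For $L\in\cL$ we have
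\begin{align*}
|B_j\cap L|+m&\ge\left\lfloor\frac{|C_t\cap L|+m}{a}\right\rfloor\ge\left\lfloor\frac{|L|+m}{ab}\right\rfloor,\\
|B_j\cap L|&\le\left\lceil\frac{|C_t\cap L|}{a}\right\rceil\le\left\lceil\frac{|L|}{ab}\right\rceil,
\end{align*}
which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\ge(r-1)m$, Theorem~\ref{thm:boxes}(a) gives $s$ sets $B_j$ of size $k+1$ and $r-s$ of size $k$. Fairness is preserved when the children exchange their portions, so we can choose who gets the larger sets. If $n<(r-1)m$, there is no condition on full cookies. In that case, add cookies without frosting until there are $(r-1)m$, apply Theorem~\ref{thm:boxes}, and discard the added cookies.
\end{proof}

\section{Unequal shares}\label{sec:shares}

We now prove Theorem~\ref{thm:shares}. The children can no longer be permuted, so we use convexity in place of symmetry.

Let $v_i\in\rr^m$ list the amounts of frosting on cookie $i$, and let $v=\sum_iv_i$. Write $x_{ij}$ for the fraction of cookie $i$ given to child $j$. Since the cookies are homogeneous, the distributions with the required shares are described by the polytope
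\[
P=\Big\{x\in\rr_{\ge0}^{[n]\times[r]}:\ \sum_jx_{ij}=1\text{ for all }i,\quad \sum_ix_{ij}v_i=\alpha_jv\text{ for all }j\Big\}.
\]
It contains the point given by $x_{ij}=\alpha_j$. For $S\subset[r]$, put
\[
\alpha(S)=\sum_{j\in S}\alpha_j,\qquad D_S(x)=\sum_{j\in S}\sum_{i}x_{ij}.
\]
We think of $D_S(x)$ as the amount of dough given to the children in $S$.

For nonempty $S$, let $P_S$ be the projection of $P$ to the coordinates with $j\in S$. If $S\ne[r]$, then $P_S$ is defined by
\begin{equation}\label{eq:PS}
x_{ij}\ge0,\qquad\sum_{j\in S}x_{ij}\le1,\qquad\sum_ix_{ij}v_i=\alpha_jv\qquad(i\in[n],\ j\in S).
\end{equation}
Indeed, a solution of \eqref{eq:PS} extends to a point of $P$ if we give each child $j\notin S$ the fraction $\alpha_j/(1-\alpha(S))$ of what remains of every cookie. We call this the \emph{proportional completion}. For $S=\emptyset$, it is the point $x_{ij}=\alpha_j$.

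For a nonempty face $F$ of $P_S$ and $j\in S$, let $u_j(F)$ be the number of cookies $i$ such that $x_{ij}=1$ on all of $F$.

\begin{lemma}\label{lem:faces}
Let $F$ be a nonempty face of $P_S$.
\begin{enumerate}
\item[(i)] If $S\neq[r]$, then $\sum_{j\in S}u_j(F)\ge D_S(x)-|S|m-\dim F$ for all $x\in F$.
\item[(ii)] If $S=[r]$, then $\sum_{j}u_j(F)\ge n-(r-1)m-\dim F$.
\end{enumerate}
Moreover, every vertex of $P$ can be realized with at most $(r-1)m$ cuts.
\end{lemma}

\begin{proof}
Consider a polytope defined by $q$ linear equations in nonnegative variables. Call a variable \emph{active} on a face $F$ if it is not identically zero on $F$. All active variables are positive at a relative interior point of $F$. Any small change of these variables that preserves the equations stays in $F$. Hence there are at most $q+\dim F$ active variables.

For (i), add the variables $x_{i0}=1-\sum_{j\in S}x_{ij}$ to \eqref{eq:PS}, so that $q=n+|S|m$. Each cookie has at least one active variable, so at most $|S|m+\dim F$ cookies have more than one. Each of these contributes at most $1$ to $D_S(x)$. For every other cookie, the only active variable equals $1$ on $F$. These other cookies contribute exactly $\sum_{j\in S}u_j(F)$ in total.

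For (ii), the frosting equations of child $r$ follow from the other equations, so we may take $q=n+(r-1)m$ and count in the same way. In particular, a vertex of $P$ has at most $n+(r-1)m$ nonzero entries. A cookie with $t$ nonzero entries needs $t-1$ cuts, which proves the last claim.
\end{proof}

Fix $\eta>0$ such that $2r\eta<\min_j\alpha_j$. Given numbers $\gamma_{ij}$ with $|\gamma_{ij}-1|<\eta/n$, put $w_j(x)=\sum_i\gamma_{ij}x_{ij}$. Then
\begin{equation}\label{eq:error}
\Big|\sum_{j\in S}w_j(x)-D_S(x)\Big|\le\eta\qquad\text{for all $x\in P$ and $S\subset[r]$}.
\end{equation}
For $\lambda\in\rr^r_{\ge0}$, let $F(\lambda)$ be the face of $P$ on which $\lambda\cdot w=\sum_j\lambda_jw_j$ is largest. If $\lambda\ne0$ has support $S$, this function depends only on the coordinates with $j\in S$. The projection of $F(\lambda)$ to $P_S$ is then the face of $P_S$ on which $\lambda\cdot w$ is largest. We denote it by $\overline F(\lambda)$.

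\begin{lemma}\label{lem:generic}
The numbers $\gamma_{ij}$ can be chosen so that $\dim\overline F(\lambda)\le|S|-1$ for every $\lambda\in\Delta^{r-1}$, where $S$ is the support of $\lambda$.
\end{lemma}

\begin{proof}
Fix $S$ and a face $F$ of $P_S$ with $\dim F\ge|S|$. The linear functions on $\rr^{[n]\times S}$ that are constant on $F$ form a space $V$ of dimension at most $n|S|-|S|$. If $F=\overline F(\lambda)$ for some $\lambda\in\Delta^{r-1}$ with support $S$, then there is $z\in V$ such that $\gamma_{ij}=z_{ij}/\lambda_j$ for all $i\in[n]$ and $j\in S$. The pairs $(z,\lambda)$ form a manifold of dimension at most $n|S|-1$. Its image under the smooth map $(z,\lambda)\mapsto(z_{ij}/\lambda_j)$ therefore has measure zero in $\rr^{[n]\times S}$. There are finitely many pairs $(S,F)$, so almost every choice of the $\gamma_{ij}$ works.
\end{proof}

Fix such a choice. The key point is that the children with positive weight always receive, together, almost their share of the dough or more, no matter how uneven the weights are.

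\begin{lemma}\label{lem:dough}
If $\lambda\in\rr^r_{\ge0}$ has support $S$, then $D_S(x)\ge\alpha(S)n-2|S|\eta$ for all $x\in F(\lambda)$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. The case $S=\emptyset$ is trivial. Otherwise, let $t=\min_{j\in S}\lambda_j>0$ and $\lambda'=\lambda-t\mathbf{1}_S$. The support $S'$ of $\lambda'$ is a proper subset of $S$.

Take a point of $F(\lambda')$, keep its coordinates with $j\in S'$, and let $y$ be their proportional completion. Then $y\in F(\lambda')$. Put $\theta=\alpha(S\setminus S')/(1-\alpha(S'))\in(0,1]$. By the induction hypothesis,
\begin{align*}
D_S(y)&=D_{S'}(y)+\theta\big(n-D_{S'}(y)\big)\\
&\ge(1-\theta)\big(\alpha(S')n-2|S'|\eta\big)+\theta n\ \ge\ \alpha(S)n-2|S'|\eta .
\end{align*}
For $x\in F(\lambda)$ we have $\lambda\cdot w(x)\ge\lambda\cdot w(y)$ and $\lambda'\cdot w(x)\le\lambda'\cdot w(y)$. Subtracting and dividing by $t$ gives $\sum_{j\in S}w_j(x)\ge\sum_{j\in S}w_j(y)$. By \eqref{eq:error}, $D_S(x)\ge D_S(y)-2\eta$. Since $|S'|+1\le|S|$, the lemma follows.
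\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shares}]
Let $k_j=\lfloor\alpha_j(n+1)\rfloor-m$ and
\[
U_j=\{\lambda\in\Delta^{r-1}:u_j(F(\lambda))\ge k_j\}.
\]
A vertex of $P$ that is not optimal for $\lambda$ is not optimal for nearby weights either. Thus $F(\lambda')\subset F(\lambda)$ for all $\lambda'$ close to $\lambda$, and each $U_j$ is open.

We check the hypothesis of Theorem~\ref{thm:kkm}. Let $\lambda\in\Delta^{r-1}$ have support $S$, and write $u_j=u_j(F(\lambda))=u_j(\overline F(\lambda))$ for $j\in S$. Suppose that $u_j\le k_j-1$ for all $j\in S$. Then
\begin{equation}\label{eq:few}
\sum_{j\in S}u_j\le\alpha(S)(n+1)-|S|(m+1).
\end{equation}
If $S\ne[r]$, Lemmas~\ref{lem:faces}(i), \ref{lem:generic}, and~\ref{lem:dough} give
\[
\sum_{j\in S}u_j\ge\alpha(S)n-2r\eta-|S|(m+1)+1.
\]
Together with \eqref{eq:few}, this yields $1-\alpha(S)\le2r\eta$, contrary to the choice of $\eta$. If $S=[r]$, Lemmas~\ref{lem:faces}(ii) and~\ref{lem:generic} give
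\[
\sum_{j}u_j\ge n-(r-1)(m+1)=(n+1)-r(m+1)+m,
\]
which also contradicts \eqref{eq:few}.

By Theorem~\ref{thm:kkm}, some $\lambda$ lies in every $U_j$. Any vertex of $F(\lambda)$ gives each child $j$ at least $k_j$ full cookies, and it uses at most $(r-1)m$ cuts by Lemma~\ref{lem:faces}.
\end{proof}

\section{Remarks}\label{sec:remarks}

We first justify the claims of sharpness made after Theorem~\ref{thm:shares}.

\begin{proposition}\label{prop:sharp}
Fix $m$, the shares $\alpha_1,\dots,\alpha_r$, and a child $j$. In each of the following cases, there are $n$ homogeneous cookies such that every distribution with these shares gives child $j$ at most the stated number of full cookies.
\begin{enumerate}
\item[(i)] If $n\ge m$ and $n/(n+1)\le\alpha_j<1$, the number is $\lfloor\alpha_j(n+1)\rfloor-m$.
\item[(ii)] If $\alpha_j$ is irrational and $n$ is sufficiently large, the number is $\lfloor\alpha_j(n+1)\rfloor-m+1$.
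\end{enumerate}
\end{proposition}

\begin{proof}
Divide the cookies into nonempty groups of sizes $n_1,\dots,n_m$, and spread frosting $\ell$ evenly over group $\ell$. Child $j$ receives at most $\sum_\ell\lfloor\alpha_jn_\ell\rfloor$ full cookies. In case (i), this is at most $n-m=\lfloor\alpha_j(n+1)\rfloor-m$.

In case (ii), choose a positive integer $q$ such that the fractional part of $\alpha_jq$ exceeds $1-\alpha_j/m$. For $n>(m-1)q$, take $n_1=\dots=n_{m-1}=q$. Then
\[
\sum_\ell\lfloor\alpha_jn_\ell\rfloor\le\alpha_jn-(m-1)\left(1-\frac{\alpha_j}{m}\right)\le\alpha_j(n+1)-m+1,
\]
and the left side is an integer.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:boxes} allow arbitrary nonatomic measures on each cookie, so they keep a geometric feature noted in \cite{Sob}. If the cookies are bodies in $\rr^d$ with absolutely continuous measures, we may project each one to a line. All cuts are then made by hyperplanes.

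When $r$ is a prime power, the proof of Theorem~\ref{thm:boxes} uses only that the map $f$ is continuous and equivariant. The $m$ measures can therefore be replaced by any $m$ real-valued functions of a child's portion that are continuous with respect to the length of the symmetric difference. Additivity is needed only in Lemma~\ref{lem:product}.

We do not know whether the conclusion of Theorem~\ref{thm:boxes}(c) holds when $r$ is not a prime power. The subdivision argument does not give it, because different teams may set aside different numbers of cookies from the same box. Our proofs also give no efficient algorithm. It would be interesting to know whether, for homogeneous cookies, a distribution as in Theorem~\ref{thm:main} can be found in polynomial time for every $r$.

\end{document}
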